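# Three Hops Turn Hallucination into Abstention: A Rate-Distortion Theorem for Multi-Hop Membership Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-limited model that judges independent random facts does best by hallucinating, and its memory per fact is the KL divergence between its scores on facts and non-facts (Guo and Li, 2026). We solve the corresponding problem for claims obtained by chaining $k$ facts of a sparse random knowledge graph. With $m$ entities, many relations, and $D$ values per entity and relation, the optimal number of bits per atomic fact is asymptotically

$$\frac{k-1}{k+1}\cdot \mathrm{TV}(\mu_K,\mu_N)\cdot\log (mD)\qquad\text{for every }k\ge3 .$$

Total variation replaces KL divergence, and the optimal mode of error changes with it. Under log-loss, a space-optimal tester is either certain and correct, or it abstains. Three is the first length at which this happens: for one-to-one relations, we characterize the two-hop rate and show that it does not grow with $m$. For such relations we also find the whole three-hop frontier under a fixed-length memory, which has a phase transition. Finally, we show that a space-optimal tester of vanishing error can recall almost none of the atomic facts.

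## 1 Introduction

Language models with limited memory make confident factual errors. Guo and Li (2026) gave an exact account of this in a closed world of independent random facts. They treat a model as a *membership tester* that scores claims. If its scores have law $\mu_K$ on facts and $\mu_N$ on non-facts, it needs $\mathrm{KL}(\mu_K\|\mu_N)$ bits per fact. Under log-loss, the cheapest tester gives one high score to every fact and the same score to some non-facts. They call this the *hallucination channel*.

That account leaves out reasoning. A claim such as "the employer of the spouse of Ann's advisor is Acme" follows from three atomic facts. Derived claims far outnumber atomic facts and are strongly dependent, so the KL theorem does not apply to them. Chaining one-hop testers does not work either. If false positives are scattered at a constant rate, almost every conclusion has an accepted derivation. This raises the following question:

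> *How much must a model remember about each fact in order to judge what follows from the facts, and which errors are then optimal?*

We study a random knowledge graph with $m$ entities and $R$ relations, each giving $D$ values per entity. A $k$-hop claim asserts that a given sequence of $k$ relations leads from one entity to another. The tester may compress the whole graph in any way and may use unlimited computation.

### 1.1 Our contributions

**A rate-distortion theorem for derived claims.** The answer depends sharply on the number of hops.

**Theorem 1.1 (Informal, Theorems 3.1 and 3.3).** *For $k\ge3$, score laws $(\mu_K,\mu_N)$ on true and false $k$-hop claims cost*

$$\Big(\frac{k-1}{k+1}\,\mathrm{TV}(\mu_K,\mu_N)+o(1)\Big)\log(mD)$$

*bits per atomic fact. For $k=2$ and $D=1$, the asymptotic cost is independent of $m$. It is at least $2\,\mathrm{KL}(\mu_K\|\mu_N)$, and the factor $2$ is sharp.*

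For example, checking three-hop claims about one-to-one relations with vanishing error takes half the memory of storing the graph exactly. An optimal method is to merge entities into groups and forget the distinctions within each group. The main work is to show that no other encoding does better.

**Abstention as the optimal error.** For $k\ge3$, log-loss has a unique optimal pair of score laws (Theorem 4.1). Some claims are decided correctly and with certainty. The rest receive a single score, which is equally likely on true and false claims. We also determine the optimal memory for all false negative and false positive rates, down to zero (Theorem 4.2).

**Fixed-length memory.** Like Guo and Li, we measure memory by mutual information. This is an average measure, and it lets a tester randomize between storing a lot and storing nothing. We therefore also study a hard limit on the number of bits (Theorem 3.2). The threshold for vanishing error is unchanged for every $k\ge 3$. For $k=3$ and $D=1$ we find the whole frontier, and abstention remains uniquely optimal. The remaining fixed-length frontiers are open.

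**Verification without recall.** For one-to-one relations, a space-optimal tester with vanishing error cannot narrow a typical *one-hop* question to fewer than $m^{2/(k+1)-o(1)}$ candidates (Theorem 4.3).

All these results concern optimal encodings. We make no claim that a particular training procedure finds them.

### 1.2 Related work

Space bounds for approximate membership go back to Bloom (1970) and Carter et al. (1978), and to Pagh and Rodler (2001) for two-sided error. Guo and Li (2026) found the exact rate for general scores. Wang, Xu and Guo (2026) give a rate-distortion bound for question answering. They include derived queries, but each is a known transformation of a single base fact. Kalai and Vempala (2024) derive hallucination from calibration rather than from limited memory.

Multi-hop reasoning on random knowledge graphs has been studied experimentally by Wang, Yue, Su and Sun (2024) and by Johnston, Sanz and Belrose (2025). The latter find evidence that transformers store each fact twice to answer two-hop questions, and attribute this to the architecture. Our two-hop factor of two concerns verification and holds for every encoding.

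Merging vertices is a known way to sketch a graph (Tang, Chen and Mitra, 2015), and our two-hop construction generalizes the standard fingerprint test for equality. Our contribution is the matching lower bounds and their consequences. The proofs use the pinning method of Montanari (2008) and Raghavendra and Tan (2012), and the strong functional representation lemma of Li and El Gamal (2018). The two-hop proof uses an energy increment in the style of Frieze and Kannan (1999), and the resulting rate is a relative of Wyner's (1975) common information.

## 2 Preliminaries

Logarithms are to base 2 unless written $\ln$.

**Definition 2.1 (Knowledge graph and claims).** The graph $G$ consists of independent uniform permutations $\pi_{r,j}$ of $[m]$, for $r\in[R]$ and $j\in[D]$. Its $n=RmD$ *atomic facts* are the edges $u\to\pi_{r,j}(u)$, each labeled $r$. Let $A_r$ be the average of the $D$ permutation matrices with label $r$. When $D=1$ we write $\pi_r$.

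A *claim* is a triple $(a,\mathbf r,b)\in[m]\times[R]^k\times[m]$. It is *true* if some walk from $a$ to $b$ has labels $\mathbf r=(r_1,\dots,r_k)$. To draw a random claim, first choose $a$ and $\mathbf r$ uniformly.

- For a *random true claim*, $b$ is the endpoint of a walk from $a$ with transition matrices $A_{r_1},\dots,A_{r_k}$.
- For a *random false claim*, $b$ is uniform among the entities that make the claim false.

**Definition 2.2 (Tester).** A tester $\mathcal M$ maps $G$ to a memory state $W$, which includes any shared randomness. From $W$ and a claim it computes a possibly random score in $[0,1]$. Its *memory* is $B(\mathcal M)=I(W;G)$. Its score laws on random true and false claims are $\mu_K(\mathcal M)$ and $\mu_N(\mathcal M)$. Its *advantage* is

$$\mathrm{Adv}(\mathcal M)=\mathrm{TV}(\mu_K(\mathcal M),\mu_N(\mathcal M)).$$

It has *fixed length* $\beta$ if $W$ consists of the shared randomness and $\beta$ bits. In that case $B(\mathcal M)\le\beta$.

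**Assumption 2.3 (Sparse regime).** The length $k$ is fixed and $m\to\infty$, with $p:=D^k/m\to0$ and $R/\log m\to\infty$. Asymptotic statements refer to sequences of testers. We write

$$L=\log(mD),\qquad \theta_k=\frac{k-1}{k+1}.$$

For each $(a,\mathbf r)$, at most a fraction $p$ of the endpoints give a true claim. Thus a random false claim is within $p$, in total variation, of a uniform claim independent of $(G,W)$.

**Remark 2.4.** Some growth of $R$ is necessary. For $D=1$ and $k\in\{3,4\}$, one can store a short hash of the endpoint of every forward and backward walk of length at most two, and compare hashes in the middle. This gives small constant error with $O(R)$ bits per fact.

Any two laws with $\mathrm{TV}(\mu_K,\mu_N)=\gamma$ can be written as

$$\mu_K=(1-\gamma)\nu+\gamma\nu_K,\qquad \mu_N=(1-\gamma)\nu+\gamma\nu_N \tag{1}$$

for probability measures $\nu,\nu_K,\nu_N$. We also use two published results.

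**Fact 2.5 (Li and El Gamal, 2018).** *Any pair $(u,F)$ of finite random variables can be realized as $F=\phi_Z(u)$, where $Z$ is independent of $u$ and*

$$H(F\mid Z)\le I(u;F)+\log(I(u;F)+1)+4.$$

**Fact 2.6 (Hoeffding and Shrikhande, 1955).** *If $X,X'$ are i.i.d. and nonnegative with mean at most $\theta$, then $\Pr[X+X'\ge1]\le h(\theta)$, where*

$$h(\theta)=\begin{cases}2\theta-\theta^2,&0\le\theta\le 2/5,\\ 4\theta^2,&2/5\le\theta\le1/2,\\ 1,&\theta\ge 1/2.\end{cases}$$

## 3 A Rate-Distortion Theorem for Multi-Hop Testers

**Theorem 3.1.** *Let $k\ge3$. Every sequence of testers satisfies*

$$\frac{B(\mathcal M)}{nL}\ge\theta_k\,\mathrm{Adv}(\mathcal M)-o(1).$$

*Conversely, for every pair $(\mu_K,\mu_N)$ of laws on $[0,1]$, there are testers whose score laws converge to this pair in total variation and for which $B(\mathcal M)/(nL)\to\theta_k\,\mathrm{TV}(\mu_K,\mu_N)$.*

Thus, for bounded lower semi-continuous error metrics, the optimal rate is found by minimizing total variation over the feasible score laws. Section 4.1 treats log-loss, which is unbounded.

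The next theorem replaces the average memory measure by a hard limit.

**Theorem 3.2.** *Consider testers of fixed length at most $(\theta+o(1))nL$.*

1. *For every $k\ge3$, advantage $1-o(1)$ is achievable if and only if $\theta\ge\theta_k$.*
2. *For $k=3$ and $D=1$, a pair $(\mu_K,\mu_N)$ is achievable as a weak limit of score laws if and only if $\mathrm{TV}(\mu_K,\mu_N)\le h(\theta)$.*

The two nonconstant branches of $h$ come from different strategies. Below $\theta=2/5$, it is optimal to store some relations exactly. Above it, it is optimal to store the graph induced on some entities, with those entities merged into groups.

For two hops we need a definition. A *two-view model* consists of a random variable $Q$, finite random variables $V,F,F'$, and a possibly randomized score computed from $(Q,F,F')$. The views $F$ and $F'$ are independent given $(Q,V)$. The *cost* of the model is

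$$I(V;F\mid Q)+I(V;F'\mid Q).$$

Its first score law is that of the score itself. Its second is obtained by resampling $F'$ given $Q$ alone. Let $\rho(\mu_K,\mu_N)$ be the least limit inferior of the costs of a sequence of models whose score laws converge weakly to $(\mu_K,\mu_N)$.

**Theorem 3.3.** *Let $k=2$, $D=1$ and $R/\log^2m\to\infty$. Among testers whose score laws converge weakly to $(\mu_K,\mu_N)$, the least value of $\liminf B(\mathcal M)/n$ is $\rho(\mu_K,\mu_N)$. Moreover,*

$$\rho(\mu_K,\mu_N)\ge2\,\mathrm{KL}(\mu_K\|\mu_N),$$

*with equality for $\mu_K=\delta_x$ and $\mu_N=(1-q)\delta_0+q\delta_x$ whenever $1/q$ is an integer.*

We now state the lemmas behind these theorems. The proofs are in Appendix A.

### 3.1 Reduction to a Markov chain

The posterior of $G$ given $W$ can have arbitrary correlations. We remove those that matter by revealing a few random walks.

Let $W'$ be $W$ together with some further information about $G$, and put $P_r=\mathbb E[A_r\mid W']$. These matrices are doubly stochastic. Given $W'$, the *posterior chain* starts at a uniform $v_0$, draws independent uniform labels $r_1,r_2,\dots$, and moves by $v_l\sim P_{r_l}(v_{l-1},\cdot)$. Define

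$$I_j=\mathrm{KL}\big(\mathrm{Law}(v_0,r_1,\dots,r_j,v_j)\,\big\|\,\mathrm{Unif}\big),\qquad \Gamma_j=\mathrm{TV}\big(\mathrm{Law}(v_0,r_1,\dots,r_j,v_j),\mathrm{Unif}\big).$$

Both are functions of $W'$. Note that $I_j=I(v_0;v_j\mid r_1,\dots,r_j)\le\log m$.

**Lemma 3.4 (Pinning).** *For every tester and integer $T\ge1$, one can form $W'$ by adjoining fewer than $T$ independent random labeled $k$-step walks in $G$, so that:*

1. *$I(W';G)\le B(\mathcal M)+Tk\log m$;*
2. *the joint law of $W'$ and a fresh random true claim is within $k\sqrt{mD\log m/T}$, in total variation, of the law of $(W',(v_0,\mathbf r,v_k))$.*

**Lemma 3.5.** *For every value $w$ of $W'$,*

$$n(I_1-\log e)\le\mathrm{KL}\big(\mathrm{Law}(G\mid w)\,\|\,\mathrm{Law}(G)\big).$$

*In particular, $\mathbb E I_1\le I(W';G)/n+\log e$.*

### 3.2 The cost of crossing a relation

Take colorings $\phi,\psi:[m]\to[m]$. Let $\tau_r$ be the law of $(\phi(u),\psi(v))$, where $u$ is uniform and $v\sim P_r(u,\cdot)$. Its marginals $\alpha,\alpha'$ depend on neither $r$ nor $P$. With $s=\lfloor mD/\log^2m\rfloor$, define

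$$\Delta_r=\max_{\Omega\subseteq[m]^2,\ |\Omega|\le s}\big|\tau_r(\Omega)-(\alpha\otimes\alpha')(\Omega)\big|,\qquad \Delta(P)=\max_{\phi,\psi}\frac1R\sum_r\Delta_r .$$

Define $\Delta(A)$ in the same way from the matrices $A_r$.

**Lemma 3.6 (Mixing).** $\mathbb E\,\Delta(P)\le\mathbb E\,\Delta(A)=o(1)$.

So a typical relation can make two colorings dependent only through rare color pairs, and naming such a pair takes about $L$ bits. This gives our central inequality.

**Lemma 3.7 (Crossing inequality).** *There is a nonnegative $\xi=\Delta(P)L+O(\log\log m)$ such that, for all $i,j\ge1$,*

$$I_{i+j+1}+\Gamma_{i+j+1}L\le I_i+I_j+\xi .$$

The inequality needs a hop on each side of the crossed relation, which is why it first applies at three hops.

**Corollary 3.8.** *If $k\ge3$ and $1\le j\le k$, then*

$$2I_j+(j-1)\Gamma_kL\le(j+1)I_1+(j-1)\xi .$$

### 3.3 Achievability by merging entities

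**Lemma 3.9.** *For every $\varepsilon\in[0,1]$ there is a deterministic binary tester with no false negatives, false positive rate at most $\varepsilon$, and fixed length at most*

$$n\Big(\theta_kL+\frac2{k+1}\log\frac1{\varepsilon+p}+O(1)\Big).$$

**Proof roadmap.** Lemma 3.4 bounds the advantage by $\mathbb E\Gamma_k$, and Lemma 3.5 bounds $\mathbb EI_1$ by the memory per fact, both up to lower-order terms. Corollary 3.8 with $j=k$ connects the two and gives the lower bound in Theorem 3.1. Lemma 3.9 and the decomposition (1) match it. Theorem 3.2 uses a version of Lemma 3.7 for information densities. Theorem 3.3 replaces the middle entity by one of a bounded number of colors.

## 4 Abstention on Derived Claims

Throughout this section $k\ge3$. The proofs are in Appendix B.

### 4.1 Probability estimation variant

Suppose that the log-losses satisfy

$$\limsup\ \mathbb E_{\mu_K(\mathcal M)}[-\ln x]\le\varepsilon_K,\qquad \limsup\ \mathbb E_{\mu_N(\mathcal M)}[-\ln(1-x)]\le\varepsilon_N. \tag{2}$$

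**Theorem 4.1.** *Let $\varepsilon_K,\varepsilon_N>0$ and $e^{-\varepsilon_K}+e^{-\varepsilon_N}>1$. Let $\lambda^*\in(0,1)$ be the unique solution of*

$$e^{-\varepsilon_K/\lambda}+e^{-\varepsilon_N/\lambda}=1,$$

*and put $x^*=e^{-\varepsilon_K/\lambda^*}$. Under (2), the least asymptotic value of $B(\mathcal M)/(nL)$ is $\theta_k(1-\lambda^*)$. The score laws of every sequence attaining it converge weakly to*

$$\mu_K^*=(1-\lambda^*)\delta_1+\lambda^*\delta_{x^*},\qquad\mu_N^*=(1-\lambda^*)\delta_0+\lambda^*\delta_{x^*}.$$

*For $k=3$ and $D=1$, the same laws are forced on optimal fixed-length testers, whose length is $(h^{-1}(1-\lambda^*)+o(1))nL$.*

**The abstention channel.** The score $x^*$ has likelihood ratio one, so it means "I don't know." It equals $1/2$ when $\varepsilon_K=\varepsilon_N$. In the limit, any threshold between $x^*$ and $1$ rejects all false claims and keeps a fraction $1-\lambda^*$ of the true ones. In the hallucination channel, a threshold that keeps any true claim keeps all the hallucinations too.

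**Two hops are not enough.** Guo and Li's Theorem 4.1 says that the unique minimizer of KL divergence under (2) is a hallucination channel, with some hallucination probability $q^*$. By Theorem 3.3, the same channel is uniquely optimal for two hops whenever $1/q^*$ is an integer, at twice the one-hop cost.

### 4.2 Binary decision variant

**Theorem 4.2.** *Let $\varepsilon_K,\varepsilon_N\ge0$ satisfy $\varepsilon_K+\varepsilon_N\le1$. They may depend on $m$. The least memory per atomic fact of a binary tester with false negative rate at most $\varepsilon_K$ and false positive rate at most $\varepsilon_N$ is*

$$(1-\varepsilon_K-\varepsilon_N)\left(\frac{k-1}{k+1}\log(mD)+\frac2{k+1}\log\frac1{\varepsilon_N+p}\right)+o(\log m).$$

At a fixed advantage, lowering the false positive rate from a constant to $m^{-o(1)}$ is free to first order. Lowering it to zero raises the bracket to $\log(m/D)$, which at most doubles the cost. For one hop, the same step multiplies the cost by an unbounded factor.

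### 4.3 Verification without recall

**Theorem 4.3.** *Let $D=1$, and suppose that $\mathrm{Adv}(\mathcal M)\to1$ and $B(\mathcal M)\le(\theta_k+o(1))nL$. Fix $\eta>0$ and choose $(a,r)$ uniformly. Any list of at most $m^{2/(k+1)-\eta}$ entities computed from $(W,a,r)$ contains $\pi_r(a)$ with probability $o(1)$.*

Such a model judges $k$-hop claims almost perfectly. Yet if it is forced to generate the answer to a one-hop question, it is almost always wrong.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.4

Let $Y_1,\dots,Y_T$ be random labeled walks, independent of each other and of $W$ given $G$. For each $r$, the chain rule gives

$$\sum_{t=0}^{T-1}I(A_r;Y_{t+1}\mid W,Y_1,\dots,Y_t)\le H(A_r)\le mD\log m .$$

Put $\kappa=mD\log m/T$. Averaging over $r$, we find $t<T$ such that $W'=(W,Y_1,\dots,Y_t)$ satisfies

$$\frac1R\sum_rI(A_r;Y\mid W')\le\kappa,$$

where $Y=(\mathbf r,u_0,\dots,u_k)$ is a fresh walk. The labels and starting points of the revealed walks are independent of $(G,W)$. Their other vertices take at most $Tk\log m$ bits. This proves part 1.

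Fix $l\le k$. The tuple $(u_0,r_1,\dots,r_{l-1},u_{l-1})$ is a function of $Y$. The labels $r_l,\dots,r_k$ are uniform and independent of this tuple jointly with $(G,W')$. Hence

$$I(A_{r_l};u_{l-1}\mid W',u_0,\mathbf r)=\frac1R\sum_rI(A_r;u_{l-1}\mid W',u_0,r_1,\dots,r_{l-1})\le\kappa .$$

Let $\omega_l$ be the law of $u_l$ given $(W',u_0,\mathbf r)$. If $A_{r_l}$ and $u_{l-1}$ were conditionally independent, $\omega_l$ would equal $\omega_{l-1}P_{r_l}$. The inequalities of Pinsker and Jensen therefore give

$$\mathbb E\,\mathrm{TV}(\omega_l,\omega_{l-1}P_{r_l})\le\sqrt\kappa.$$

Stochastic matrices contract total variation, so $\mathbb E\,\mathrm{TV}(\omega_k,\omega_0P_{r_1}\cdots P_{r_k})\le k\sqrt\kappa$. This proves part 2. ∎

### A.2 Proof of Lemma 3.5

By subadditivity and then concavity of entropy,

$$H(G\mid w)\le\sum_{r,j,u}H(\pi_{r,j}(u)\mid w)\le D\sum_{r,u}H(P_r(u,\cdot))=n(\log m-I_1).$$

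The prior is uniform, with entropy $RD\log m!\ge n(\log m-\log e)$. Subtracting gives the first assertion, and averaging over $w$ gives the second. ∎

### A.3 Proof of Lemma 3.6

The function $\Delta$ is convex and $P=\mathbb E[A\mid W']$, so the first inequality is Jensen's.

Now work with $A$, and fix $\phi,\psi,\Omega$ and $r$. The number $mD\,\tau_r(\Omega)$ counts the pairs $(u,j)$ with $(\phi(u),\psi(\pi_{r,j}(u)))\in\Omega$. Its mean is $mD\,(\alpha\otimes\alpha')(\Omega)$.

Reveal the $mD$ values $\pi_{r,j}(u)$ one at a time. The completions of any two choices for the next value can be coupled by a transposition, which changes the count by at most $2$. So each martingale increment lies in an interval of length $2$. By Hoeffding's lemma, $\tau_r(\Omega)-(\alpha\otimes\alpha')(\Omega)$ is subgaussian with variance proxy $1/(mD)$.

The relations are independent. Thus, for fixed sets $\Omega_r$ and fixed signs, the average

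$$\frac1R\sum_r\pm\big(\tau_r(\Omega_r)-(\alpha\otimes\alpha')(\Omega_r)\big)$$

has variance proxy $1/n$. The quantity $\Delta(A)$ is the maximum of at most $J=m^{2m}\big(2(m^2+1)^s\big)^R$ such averages. Therefore

$$\mathbb E\,\Delta(A)\le\sqrt{\frac{2\ln J}n}=O\left(\sqrt{\frac{\log m}{RD}+\frac1{\log m}}\right)=o(1).\qquad∎$$

### A.4 Proof of Lemma 3.7

Fix the value of $W'$.

**Step 1: colorings.** Fix $\phi,\psi$ and $r$. Call a color pair *light* if its $\tau_r$-mass is at most $1/s$. There are at most $s$ other pairs, and the total excess of $\tau_r$ over $\alpha\otimes\alpha'$ on them is at most $\Delta_r$. Hence

$$\mathrm{TV}(\tau_r,\alpha\otimes\alpha')\le\Delta_r+\tau_r(\text{light pairs}).$$

Also, $H(\tau_r)\ge\tau_r(\text{light pairs})\log s$. Since $\mathrm{KL}(\tau_r\|\alpha\otimes\alpha')=H(\alpha)+H(\alpha')-H(\tau_r)$, we get

$$\mathrm{KL}(\tau_r\|\alpha\otimes\alpha')+\mathrm{TV}(\tau_r,\alpha\otimes\alpha')\log s\le H(\alpha)+H(\alpha')+\Delta_r\log s. \tag{3}$$

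**Step 2: from walks to colorings.** Run the posterior chain for $i+j+1$ steps. Write $(u,r,v)=(v_i,r_{i+1},v_{i+1})$ for the crossed edge, and set

$$F=(v_0,r_1,\dots,r_i),\qquad F'=(r_{i+2},\dots,r_{i+j+1},v_{i+j+1}).$$

Given $(u,r,v)$, these two variables are independent. The conditional law of $F$ depends only on $u$, and that of $F'$ only on $v$. Each is marginally uniform, with $I(u;F)=I_i$ and $I(v;F')=I_j$.

By Fact 2.5, we may write $F=\phi_Z(u)$ and $F'=\psi_{Z'}(v)$, where $Z$, $Z'$ and $(u,r,v)$ are mutually independent and

$$H(F\mid Z)\le I_i+O(\log\log m),\qquad H(F'\mid Z')\le I_j+O(\log\log m). \tag{4}$$

Each $\phi_Z$ and $\psi_{Z'}$ takes at most $m$ values, so it is a coloring after relabeling.

**Step 3: averaging.** Given $r$, the law of $(F,F')$ is the average of $\tau_r$ over $(Z,Z')$. Since $Z$ and $Z'$ are independent, the same average of $\alpha\otimes\alpha'$ is the uniform law. Average (3) over $(Z,Z',r)$ and use joint convexity of KL and TV. This gives

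$$I_{i+j+1}+\Gamma_{i+j+1}\log s\le H(F\mid Z)+H(F'\mid Z')+\Delta(P)\log s .$$

The lemma follows from (4) and $\log s=L-O(\log\log m)$. ∎

### A.5 Proof of Corollary 3.8

Adding a step to the chain is a channel that maps the uniform law to the uniform law. Hence $\Gamma_j\ge\Gamma_k$ for $j\le k$.

The case $j=1$ is trivial. For $j=2$, condition on the labels. The Markov property gives

$$I_1-I_2=I(v_1;v_2\mid v_3)\ge I(v_0;v_2\mid v_3)=I_2-I_3 .$$

Applying Lemma 3.7 with both lengths equal to one, and using $k\ge3$, we obtain

$$2I_2\le I_1+I_3\le3I_1-\Gamma_kL+\xi.$$

For $3\le j\le k$, Lemma 3.7 gives $I_j\le I_{j-2}+I_1-\Gamma_kL+\xi$. The claim follows by induction in steps of two. ∎

### A.6 Proof of Lemma 3.9

Put $\bar\varepsilon=\max(\varepsilon,p)$ and $C=\lfloor(\bar\varepsilon/p)^{1/(k+1)}\rfloor\ge1$. Partition $[m]$ into $g=\lceil m/C\rceil$ groups of size at most $C$. For each relation, store the multiset of the $mD$ ordered pairs of groups joined by its edges. Accept a claim if this merged graph has a walk with the given labels from the group of $a$ to the group of $b$.

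Every true claim is accepted. If $C=1$, the tester is exact. Otherwise $\bar\varepsilon=\varepsilon$. Each group has at most $DC$ successors per relation, so for each $(a,\mathbf r)$ at most $D^kC^{k+1}\le\varepsilon m$ endpoints are accepted. These include all the true endpoints, so the false positive rate is at most $\varepsilon$.

The number of possible multisets per relation is at most

$$\binom{mD+g^2}{mD}\le\Big(e\Big(1+\frac{g^2}{mD}\Big)\Big)^{mD}.$$

Moreover,

$$\frac{g^2}{mD}\le16\,\frac mD\Big(\frac p{\bar\varepsilon}\Big)^{2/(k+1)}=16\,(mD)^{\theta_k}\,\bar\varepsilon^{-2/(k+1)} .$$

Taking logarithms gives the stated length. ∎

### A.7 Proof of Theorem 3.1

Apply Lemma 3.4 with $T=\lceil mD\sqrt{R\log m}\,\rceil$. Since $R/\log m\to\infty$, the added information is $o(nL)$ and the total variation error is $o(1)$. A random false claim is within $p$ of a uniform one. By Lemma 3.5, data processing and Lemma 3.6, respectively,

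$$\mathbb EI_1\le B(\mathcal M)/n+o(L),\qquad \mathrm{Adv}(\mathcal M)\le\mathbb E\Gamma_k+o(1),\qquad\mathbb E\xi=o(L). \tag{5}$$

Corollary 3.8 with $j=k$ now yields

$$\frac{B(\mathcal M)}n\ge\theta_k\,\mathrm{Adv}(\mathcal M)\,L+\frac2{k+1}\,\mathbb EI_k-o(L). \tag{6}$$

The lower bound follows because $I_k\ge0$.

For the converse, use (1). With probability $\gamma$, build the tester of Lemma 3.9 with $\varepsilon=1/\log m$, and draw the score from $\nu_K$ on acceptance and from $\nu_N$ on rejection. With probability $1-\gamma$, store nothing and draw the score from $\nu$. The score laws are within $1/\log m$ of $(\mu_K,\mu_N)$, and the memory is at most $\gamma n(\theta_kL+O(\log\log m))$. ∎

### A.8 Proof of Theorem 3.2

Part 1 follows from Theorem 3.1 and Lemma 3.9 with $\varepsilon=1/\log m$.

For part 2 we refine Lemma 3.7. Let $D=1$, so that $L=\log m$. Given $W'$, define the normalized information density of the posterior chain,

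$$X_j=\frac1L\log\big(m\,(P_{r_1}\cdots P_{r_j})(v_0,v_j)\big).$$

Its mean is $I_j/L$. The negative part of any information density has mean at most $1$, because $t\log t\ge-1$. So $\mathbb E(X_j)_-\le1/L$.

**Lemma A.1.** *Let $D=1$ and fix $\eta>0$. Given $W'$, let $X'_j$ be a copy of $X_j$ independent of $X_i$. Then, uniformly in the value of $W'$,*

$$\Gamma_{i+j+1}\le\Pr[X_i+X_j'\ge1-\eta]+\Delta(P)+o(1).$$

*Proof.* Use the notation of Section A.4. At most $s$ color pairs have $\alpha\otimes\alpha'$-mass above $1/s$. Computing total variation as the excess of $\alpha\otimes\alpha'$ over $\tau_r$ gives

$$\mathrm{TV}(\tau_r,\alpha\otimes\alpha')\le\Delta_r+(\alpha\otimes\alpha')\{(c,c'):\alpha(c)\alpha'(c')\le1/s\}.$$

Average over $(Z,Z',r)$. We get

$$\Gamma_{i+j+1}\le\Delta(P)+\Pr[\Lambda+\Lambda'\ge\log s],$$

where $\Lambda$ and $\Lambda'$ are independent and distributed as $-\log\Pr[F\mid Z]$ and $-\log\Pr[F'\mid Z']$.

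Since $u$ is uniform and $F=\phi_Z(u)$,

$$\Lambda-LX_i=\log\frac{\Pr[u\mid F,Z]}{\Pr[u\mid F]} .$$

This is a conditional information density. Its mean is $H(F\mid Z)-I_i=O(\log\log m)$ by (4), so its mean absolute value is also $O(\log\log m)$. The same holds for $\Lambda'-LX_j'$, because double stochasticity makes the forward and backward densities equal. Markov's inequality and $\log s=(1-o(1))L$ finish the proof. ∎

**Necessity in part 2.** Form $W'$ as in Section A.7. Condition on the shared randomness and on the labels and starting points of the revealed walks, all of which are independent of $G$. Then $W'$ takes at most $2^{\beta}$ values, where $\beta=(\theta+o(1))nL$.

Except with probability $1/m$, the observed value $w$ has probability at least $2^{-\beta}/m$. In that case the posterior of $G$ has density at most $m2^{\beta}$ with respect to the prior. Lemma 3.5 then gives $I_1\le(\theta+o(1))L$, so $\mathbb E(X_1)_+\le\theta+o(1)$.

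Apply Lemma A.1 with $i=j=1$, and apply Fact 2.6 to $(X_1)_+/(1-\eta)$. Together with (5) and Lemma 3.6, this gives

$$\mathrm{Adv}(\mathcal M)\le h\Big(\frac{\theta}{1-\eta}\Big)+o(1).$$

Let $\eta\to0$ and use the weak lower semi-continuity of total variation.

**Sufficiency in part 2.** For each $\theta\le1/2$ we give two testers that accept, reject or abstain. Neither rejects a true claim, and each accepts a false claim with probability $O(1/\log m)$. On both true and false claims, the first decides with probability $2\theta-\theta^2+o(1)$ and the second with probability $4\theta^2+o(1)$.

This suffices. Decrease $\theta$ until $\theta\le1/2$ and $h(\theta)=\gamma$, take the better tester, and draw the score from $\nu_K$, $\nu_N$ or $\nu$ in (1) according to its outcome.

*Exact relations.* Store $\pi_r$ for all $r\le\theta R$. Fix a balanced coloring $\chi$ with $\lceil\log m\rceil$ colors, and store $\chi(\pi_r(u))$ and $\chi(\pi_r^{-1}(u))$ for all $(r,u)$. The length is $(\theta+o(1))nL$. Answer as follows.

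- If $r_1\le\theta R$, compute $u=\pi_{r_1}(a)$ and test whether $\chi(\pi_{r_2}(u))=\chi(\pi_{r_3}^{-1}(b))$.
- Otherwise, if $r_3\le\theta R$, compute $v=\pi_{r_3}^{-1}(b)$ and test whether $\chi(\pi_{r_2}^{-1}(v))=\chi(\pi_{r_1}(a))$.
- Otherwise, abstain.

For each $(a,\mathbf r)$, at most $O(m/\log m)$ endpoints are accepted.

*Merged entities.* Fix $U\subseteq[m]$ of size $\lfloor\sqrt{2\theta}\,m\rfloor$. Partition $[m]$ into $g=\lceil m/C\rceil$ groups of size at most $C=\lfloor(m/\log m)^{1/4}\rfloor$. Store the merged graph of the edges with both ends in $U$. For every $(r,u)$, also store whether $\pi_r(u)$ and $\pi_r^{-1}(u)$ lie in $U$.

A relation with $e_r$ edges inside $U$ takes at most

$$\log\binom{e_r+g^2}{e_r}+O(m)\le\tfrac12e_rL+O(m\log\log m)$$

bits. By Chebyshev's inequality, $\sum_re_r\le(2\theta+o(1))n$ with probability $1-o(1)$. On the exceptional event, store only a flag and always abstain. The length is at most $(\theta+o(1))nL$.

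On a query, abstain unless $a$, $\pi_{r_1}(a)$, $\pi_{r_3}^{-1}(b)$ and $b$ all lie in $U$. If they do, answer from the merged graph. All three edges of a true claim are then stored, and at most $C^4\le m/\log m$ endpoints are accepted.

The three labels are distinct with probability $1-o(1)$. In that case the four entities are independent and uniform, both for a true claim and for a uniform claim. So the tester decides with probability $4\theta^2+o(1)$. ∎

### A.9 Proof of Theorem 3.3

**Step 1: achievability.** Given a two-view model, use shared randomness to draw $Q$ and to color the entities independently from the law of $V$ given $Q$. For each $(a,r)$, store a sample of $F$ given $Q$ and the color of $\pi_r(a)$. For each $(r,b)$, store a sample of $F'$ given $Q$ and the color of $\pi_r^{-1}(b)$. Draw all these samples conditionally independently.

Score $(a,r_1,r_2,b)$ using the views stored at $(a,r_1)$ and $(r_2,b)$. For a true claim they come from one entity. For a false claim they come from two different entities, whose colors are independent given $Q$. So the tester has exactly the score laws of the model. By subadditivity of entropy, its memory is at most

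$$n\big(H(F\mid Q)+H(F'\mid Q)\big)-n\big(H(F\mid V,Q)+H(F'\mid V,Q)\big),$$

which is $n$ times the cost. Using a sequence of models attains $\rho$.

**Step 2: coloring the middle entity.** For the lower bound, pass to a subsequence on which $B(\mathcal M)/n$ converges to its limit inferior, which we may assume is finite. Apply Lemma 3.4 with $T=\lceil m\sqrt R\,\rceil$. The added information is $o(n)$ and the total variation error is $o(1)$. By Lemma 3.5, $\mathbb EI_1=O(1)$.

Fix the value of $W'$. Put $F=(v_0,r_1)$ and $F'=(r_2,v_2)$, and define

$$f_x(v)=m\Pr[v_1=v\mid F=x],\qquad g_y(v)=m\Pr[v_1=v\mid F'=y].$$

Inner products and norms refer to the uniform probability measure on $[m]$. The density of $(F,F')$ with respect to the uniform law is $\langle f_x,g_y\rangle$. Also $\mathbb E_xf_x\equiv\mathbb E_yg_y\equiv1$.

For a coloring $\chi$, let $f^\chi$ be the function obtained by averaging $f$ on each color class. Fix $\varepsilon>0$ and $K>1$. We claim that some $\chi$ with at most $C=C(\varepsilon,K)$ colors satisfies

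$$\mathbb E_{x,y}\big|\langle f_x,g_y\rangle-\langle f_x^\chi,g_y^\chi\rangle\big|\le\varepsilon+\frac{4(I_1+1)}{\log K}. \tag{7}$$

Let $\bar f=f\,\mathbf 1\{f\le K\}$, and define $\bar g$ likewise. Since $\mathbb E_{x,v}f_x(v)\log f_x(v)=I_1$, truncation removes average mass at most $(I_1+1)/\log K$. The same holds for $g$. Truncating both functions in both inner products therefore accounts for the last term of (7).

Put $z_x=\bar f_x-\bar f_x^\chi$. Since $\langle\bar f_x^\chi,\bar g_y\rangle=\langle\bar f_x^\chi,\bar g_y^\chi\rangle$, it remains to arrange that $\mathbb E_{x,y}|\langle z_x,\bar g_y\rangle|\le\varepsilon$.

Start with one color. While the bound fails, pick $y$ with $\mathbb E_x|\langle z_x,\bar g_y\rangle|>\varepsilon$. Round $\bar g_y$ down to multiples of $\varepsilon/(2K)$ to obtain $\tilde g$, and refine $\chi$ by the values of $\tilde g$ to obtain $\chi'$. Since $|z_x|\le K$,

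$$\frac\varepsilon2<\mathbb E_x|\langle z_x,\tilde g\rangle|=\mathbb E_x|\langle\bar f_x^{\chi'}-\bar f_x^\chi,\tilde g\rangle|\le K\big(\mathbb E_x\|\bar f_x^{\chi'}-\bar f_x^\chi\|^2\big)^{1/2}.$$

So $\mathbb E_x\|\bar f_x^\chi\|^2$ increases by at least $\varepsilon^2/(4K^2)$. It never exceeds $K^2$, so the process stops after a bounded number of bounded refinements. This proves (7).

Form a two-view model with $Q=W'$ and $V=\chi(v_1)$, drawing $F$ and $F'$ independently from their laws given $(Q,V)$. Use the tester's score on the claim $(F,F')$. In this model the density of $(F,F')$ is $\langle f_x^\chi,g_y^\chi\rangle$. By (7) and Lemma 3.4, its score laws are within $\varepsilon+O(1/\log K)+o(1)$ of the tester's.

**Step 3: each fact is paid for twice.** Let $\hat\tau_r$ be the empirical law of $(\chi(u),\chi(\pi_r(u)))$ over $u\in[m]$. Both its marginals equal the law $\alpha$ of $V$ given $Q$. For large $m$ we have $C^2\le s$. Since $\Delta(A)$ is a maximum over all colorings,

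$$\frac1R\sum_r\mathrm{TV}(\hat\tau_r,\alpha\otimes\alpha)\le\Delta(A),$$

even though $\chi$ depends on $W'$. Lemma 3.6 and the uniform continuity of entropy on $C^2$ symbols give

$$\frac1R\sum_r\mathbb E H(\hat\tau_r)=2H(V\mid Q)-o(1).$$

Given $\chi$, describe $\pi_r$ by first listing $\chi(\pi_r(a))$ for all $a$ and $\chi(\pi_r^{-1}(b))$ for all $b$. The number of permutations consistent with these lists is

$$\prod_{c,c'}\big(m\hat\tau_r(c,c')\big)!\le m!\;2^{-mH(\hat\tau_r)}(m+1)^{C^2}.$$

Given $W'$, the lists for all $r$ have total entropy at most $nH(V\mid F,Q)+nH(V\mid F',Q)$. Hence

$$H(G\mid W')\le nH(V\mid F,Q)+nH(V\mid F',Q)+R\log m!-2nH(V\mid Q)+o(n).$$

Since $H(G)=R\log m!$, the model's cost is at most $I(W';G)/n+o(1)\le B(\mathcal M)/n+o(1)$. Letting $\varepsilon\to0$ and $K\to\infty$ along a diagonal sequence gives $\rho\le\liminf B(\mathcal M)/n$.

**Step 4: comparison with KL divergence.** In any two-view model, each of the two cost terms is at least $I(F;F'\mid Q)$. By data processing, this is at least the KL divergence between the score laws. Lower semi-continuity gives $\rho\ge2\,\mathrm{KL}$.

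For equality, the case $x=0$ is trivial. Otherwise take $V=F=F'$ uniform on $1/q$ values, and output $x$ if the views agree and $0$ if they do not. The cost is $2\log(1/q)$, which is twice the KL divergence. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We first minimize total variation over pairs of laws with log-losses at most $\varepsilon_K$ and $\varepsilon_N$. Write such a pair as in (1), and put $\lambda=1-\gamma$. Suppose that $\lambda>0$, and let $c$ be the mean of $\nu$. Losses are nonnegative, so Jensen's inequality gives

$$-\lambda\ln c\le\varepsilon_K,\qquad-\lambda\ln(1-c)\le\varepsilon_N .$$

Therefore $e^{-\varepsilon_K/\lambda}+e^{-\varepsilon_N/\lambda}\le1$. The left side is strictly increasing in $\lambda$, tends to $0$ as $\lambda\to0$, and exceeds $1$ at $\lambda=1$. So $\lambda^*$ is well defined and $\lambda\le\lambda^*$.

If $\lambda=\lambda^*$, every inequality above is tight. Strict convexity forces $\nu=\delta_{x^*}$. The laws $\nu_K$ and $\nu_N$ must have zero loss, so they are $\delta_1$ and $\delta_0$. The pair $(\mu_K^*,\mu_N^*)$ is feasible, and is thus the unique minimizer, with value $1-\lambda^*$.

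The space of laws on $[0,1]$ is weakly compact, and both the losses and total variation are weakly lower semi-continuous. So every subsequential limit of score laws satisfying (2) is feasible. Theorem 3.1 now gives the memory lower bound. For an optimal sequence, it also shows that every subsequential limit has total variation at most $1-\lambda^*$, and hence equals $(\mu_K^*,\mu_N^*)$. The fixed-length case follows in the same way from Theorem 3.2, since $h$ is strictly increasing on $[0,1/2]$.

For achievability, use the testers of Sections A.7 and A.8, with the score $1$ replaced by $1-1/\log m$. True claims never receive the score $0$. False claims receive the high score with probability $O(1/\log m)$, which contributes $O(\log\log m/\log m)$ to the loss. So (2) holds. ∎

### B.2 Proof of Theorem 4.2

Put $\gamma=1-\varepsilon_K-\varepsilon_N$ and $\ell=\log\frac1{\varepsilon_N+p}$. Then $-1\le\ell\le\log m$.

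For the lower bound, the advantage is at least $\gamma$. By Lemma 3.4, the tester accepts a claim from the posterior chain with probability at least $\gamma-o(1)$. It accepts a uniform claim with probability at most $\varepsilon_N+p$. Data processing and the inequality

$$\mathrm{KL}(\mathrm{Bern}(x)\|\mathrm{Bern}(y))\ge x\log(1/y)-1$$

give $\mathbb EI_k\ge\gamma\ell-o(L)$. Substitute this into (6).

For the upper bound, put $\varepsilon=\min(\varepsilon_N,1/\log m)$ and $\gamma'=\gamma/(1-\varepsilon)\le1$. Choose among three testers:

- with probability $\gamma'$, use Lemma 3.9 with parameter $\varepsilon$;
- with probability $\varepsilon_N-\gamma'\varepsilon$, accept everything;
- with probability $\varepsilon_K$, reject everything.

These probabilities are nonnegative and sum to one, and both error constraints hold. Since $\gamma'=\gamma(1+o(1))$ and $\log\frac1{\varepsilon+p}\le\ell+\log\log m$, the memory is as stated. ∎

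### B.3 Proof of Theorem 4.3

Form $W'$ as in Section A.7. By (5), $\Gamma_k\to1$ and $\xi/L\to0$ in mean. Corollary 3.8 with $j=k$ gives $I_1/L\ge\theta_k\Gamma_k-\xi/L$, while $\mathbb EI_1/L\le\theta_k+o(1)$. Hence $I_1/L\to\theta_k$ in probability.

Restrict $W'$ to a set of probability $1-o(1)$ on which $1-\Gamma_k$, $\Delta(P)$ and $|I_1/L-\theta_k|$ are all $o(1)$. Fix a value in this set. Corollary 3.8 with $j=k-2$ gives

$$\frac{2(I_1+I_{k-2})}L\le(k+1)\theta_k-(k-3)+o(1)=2+o(1).$$

So the sum $S=X_1+X'_{k-2}$ of independent densities has mean at most $1+o(1)$. By Lemma A.1, $\Pr[S\ge1-\eta']\to1$ for every $\eta'>0$. The negative parts of both summands have vanishing mean, so $\mathbb E(1-S)_+\to0$. Together with the bound on the mean, this gives $\mathbb E|S-1|\to0$.

By independence and Jensen's inequality,

$$\mathbb E|X_1-\mathbb EX_1|\le\mathbb E|S-\mathbb ES|\to0 .$$

Thus $X_1\to\theta_k$ in probability.

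Given $W'$, the triple $(v_0,r_1,v_1)$ has exactly the law of $(a,r,\pi_r(a))$. So, with probability $1-o(1)$, the true answer has posterior probability at most $m^{-2/(k+1)+\eta/2}$. In a list of at most $m^{2/(k+1)-\eta}$ entities, those with posterior probability this small have total posterior mass at most $m^{-\eta/2}$. The list therefore contains $\pi_r(a)$ with probability $o(1)$. ∎
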